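\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On Generalized Minimum Distance Decoding with Logarithmically Many Trials for the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study error/erasure decoding of a binary code of minimum distance $d$ on the Additive White Gaussian Noise channel. Each of $z$ trials calls a Bounded Minimum Distance decoder, and the erasures are selected from the symbol reliabilities alone. Senger, Sidorenko and Zyablov optimized this scheme for trials that erase everything below one threshold. We drop that restriction and optimize the high--SNR error exponent, which is $d$ for maximum likelihood decoding. For rules that quantize every symbol separately, a new system of equations gives the best exponent up to an additive term $4(z+1)$. For large $d$ the relative loss is of order $2^{-z}$, while one threshold per trial loses at least order $z^{-2}$. For rules that see all reliabilities at once, $\lceil\log_2(d+1)\rceil$ trials meet Forney's decoding criterion exactly and attain the maximum likelihood exponent. We prove that no such rule can save more than six of these trials. The constructions build on Weldon's idea of decoding the digits of a quantized reliability separately.
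\end{abstract}

\section{Introduction}\label{sec:intro}

{\em Generalized Minimum Distance (GMD)} decoding is due to Forney \cite{forney}. It passes soft information to an algebraic {\em Bounded Minimum Distance (BMD)} decoder by calling it several times, with more and more of the least reliable symbols erased. For a code of minimum distance $d$, about $d/2$ trials find any codeword that satisfies Forney's criterion. On the {\em Additive White Gaussian Noise (AWGN)} channel this gives the high--SNR error exponent of {\em Maximum Likelihood (ML)} decoding. Blokh and Zyablov \cite{bz} selected the erasures by fixed thresholds. Kovalev \cite{kovalev} adapted them to the received reliabilities, which reduces the number of trials to about $d/4$; see also \cite{weber}. Logarithmically many trials are known to suffice for stronger decoders, in which an error costs less than two erasures \cite{scsb}, but that result does not cover BMD decoders. For Chase--like algorithms, which invert symbols according to their reliability order, Tang and Huang \cite{tang} reached the ML exponent with $O(d^{1/2+\varepsilon})$ errors--only trials.

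Our starting point is the work of Senger, Sidorenko and Zyablov \cite[Theorem~2]{ssz}. They describe the best $z$ thresholds for $z$ trials on a good AWGN channel by a system of equations. Later papers treat other decoders \cite{ssbz1}, \cite{ssbz2} and a single adaptive trial \cite{adaptive}. In these papers every trial erases a set of least reliable symbols, so the erased sets are nested.

Trials that are not nested have been used before. Weldon \cite{weldon} decodes the binary digits of a quantized channel output separately; see also Reddy \cite{reddy}. Nguyen, Pfister and Narayanan \cite{npn} obtain erasure patterns from rate--distortion theory. We borrow Weldon's digit idea and Forney's averaging argument. Our contributions are the optimal weights and thresholds for the AWGN channel, the complete removal of the quantization loss, and the converse bounds.

Throughout, the erasures depend only on the reliabilities, and the error exponent $E$ is scaled so that ML decoding has exponent $d$. We prove the following.
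\begin{itemize}
\item If one rule is applied to each symbol separately, the best $E$ lies between $\rho_zd$ and $\rho_zd+4(z+1)$. Here $\rho_z$ solves an explicit system and $1-\rho_z$ is of order $2^{-z}$. The rule uses $2^z-1$ thresholds but only $z$ trials. It beats the optimum of \cite{ssz} for every $z\geq2$ once $d$ is large.
\item If the rule sees all reliabilities, the least number of trials with $E\geq d$ lies between $\lceil\log_2(d+1)\rceil-6$ and $\lceil\log_2(d+1)\rceil$, for every code. For fixed $z$ and large $d$, the least relative loss is still of order $2^{-z}$.
\end{itemize}

Section~\ref{sec:def} fixes the model. Section~\ref{sec:fixed} treats fixed erasing and compares it with \cite{ssz}, and Section~\ref{sec:adaptive} treats adaptive erasing. Section~\ref{sec:invert} deals with nested trials and with trials that may also invert symbols. Section~\ref{sec:concl} lists what remains open.

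\section{Definitions and Notations}\label{sec:def}

Let $\mathcal C$ be a binary code of length $n$ and minimum distance $d$. A codeword is sent as $\vec x\in\{-1,+1\}^n$, and the received vector $\vec y$ differs from it by independent Gaussian noise samples of mean $0$ and variance $\sigma^2$. The {\em reliability} of position $j$ is $r_j:=|y_j|$. We put $s_j:=+1$ if its hard decision is correct and $s_j:=-1$ otherwise. The numbers $u_j:=s_jr_j=x_jy_j$ are independent Gaussians of mean $1$, and the noise energy is
\begin{equation*}
N=N(\vec s,\vec r):=\sum_{j=1}^n(1-s_jr_j)^2 .
\end{equation*}

A trial is given by a {\em mask} $\vec v\in\{0,1\}^n$. Positions with $v_j=0$ are erased and the others keep their hard decisions. For $\vec v\in[-1,1]^n$ let
\begin{equation*}
D(\vec s,\vec v):=\sum_{j=1}^n(1-s_jv_j).
\end{equation*}
This function is affine in $\vec v$ and all its terms are non--negative. For a mask that leaves $\epsilon$ errors and $\tau$ erasures it equals $2\epsilon+\tau$. As in \cite{ssz}, a trial returns the transmitted codeword if and only if $D(\vec s,\vec v)<d$. Otherwise it {\em fails}. In particular, it fails if
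\begin{equation}\label{eq:fail}
\sum_{j=1}^d s_jv_j\leq0 .
\end{equation}

A {\em $z$--trial erasing strategy} is a measurable map from $\vec r$ to masks $\vec v_1,\ldots,\vec v_z$. It may depend on $\mathcal C$ and $\sigma$, but not on the hard decisions or on the results of earlier trials. It is {\em fixed} if $v_{k,j}=\phi_k(r_j)$ for functions $\phi_1,\ldots,\phi_z$. The strategies of \cite{ssz} are the fixed ones in which each $\phi_k$ is a single step from $0$ to $1$, at a threshold in $[0,1]$. We call them {\em conventional}.

A decoding error is the failure of all $z$ trials. With $P_\sigma$ denoting its probability, the {\em exponent} of a strategy is
\begin{equation*}
E:=\liminf_{\sigma\to0}\,\bigl(-2\sigma^2\ln P_\sigma\bigr).
\end{equation*}
Errors--only BMD decoding has exponent $\lceil d/2\rceil$ and ML decoding has exponent $d$. If $N<d$, the transmitted word is the unique codeword nearest to $\vec y$. Choosing the nearest of the trial results therefore gives a decoder with exponent $\min\{E,d\}$. We call $1-E/d$ the {\em relative loss}.

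\begin{lemma}\label{lem:exp}
Consider any strategy and let $R\geq0$.
\begin{itemize}
\item[(a)] If decoding errors occur only for $N\geq R$, then $E\geq R$.
\item[(b)] If the vectors $\vec u$ with $N\leq R$ that cause a decoding error have volume at least $c>0$ for all $\sigma$, then $E\leq R$.
\item[(c)] Let $\vec r^*\in[0,\infty)^n$. Suppose that for each tuple of masks the strategy can produce, some $\vec s$ with $N(\vec s,\vec r^*)\leq R$ makes all trials fail. Then $E\leq R$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $N/\sigma^2$ is chi--square distributed with $n$ degrees of freedom. In (b) we have $P_\sigma\geq c\,(2\pi\sigma^2)^{-n/2}e^{-R/(2\sigma^2)}$. For (c), give each $\vec r\in\vec r^*+(0,\eta)^n$ the signs $\vec s$ that belong to its masks. The resulting vectors $\vec u$ cause decoding errors, have volume $\eta^n$, and satisfy $\sqrt N\leq\sqrt R+\eta\sqrt n$. Apply (b) and let $\eta\to0$.
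\end{proof}

\section{The Fixed Erasing Case}\label{sec:fixed}

Give trial $k$ a weight $\mu_k\geq0$, and put $\rho:=\sum_k\mu_k$ and $w(r):=\sum_k\mu_k\phi_k(r)$. Suppose that for all $r\geq0$
\begin{equation}\label{eq:cert}
\rho-w(r)\leq(1-r)^2,\qquad \rho+w(r)\leq(1+r)^2 .
\end{equation}
If all trials fail, then
\begin{equation}\label{eq:average}
\rho d\leq\sum_k\mu_kD(\vec s,\vec v_k)=\sum_j\bigl(\rho-s_jw(r_j)\bigr)\leq N,
\end{equation}
and so $E\geq\rho d$. The values of $w$ are subset sums of the weights. A conventional strategy uses at most $z+1$ of them. We shall use all $2^z$.

The weights come from the system
\begin{equation}\label{eq:system}
\begin{gathered}
(1-T_k)^2+4T_{k-1}=\rho,\qquad k=1,\ldots,z+1,\\
0=T_0<T_1<\cdots<T_{z+1}=1 .
\end{gathered}
\end{equation}
Given a solution, let $\mu_k:=4(T_k-T_{k-1})$ for $k=1,\ldots,z$. These weights sum to $4T_z=\rho$. Write each $m\in\{0,\ldots,2^z-1\}$ as $m=\sum_{k=1}^z b_k(m)2^{k-1}$ with binary digits $b_k(m)$, and let $w_m:=\sum_k\mu_kb_k(m)$. Define thresholds $U_0:=0$, $U_{2^z}:=\infty$ and
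\begin{equation*}
U_m:=1-\sqrt{\rho-w_{m-1}},\qquad m=1,\ldots,2^z-1 .
\end{equation*}
We shall see that they increase with $m$. The strategy is
\begin{equation}\label{eq:rule}
\phi_k(r):=b_k(m)\quad\text{if }U_m\leq r<U_{m+1}.
\end{equation}
Thus trial $k$ erases a symbol if digit $k$ of its quantizer index is zero. The optimality of this rule rests on a property of subset sums.

\begin{lemma}\label{lem:gap}
Let $\mu_1,\ldots,\mu_z\geq0$, and let $t_0=0,t_1,\ldots,t_{z+1}$ be real numbers. There is an $i\in\{1,\ldots,z+1\}$ such that every subset sum $w$ of the $\mu_k$ satisfies $|w-t_i|\geq t_i-2t_{i-1}$.
\end{lemma}
\begin{proof}
Otherwise, for each $i$ some $J_i\subseteq\{1,\ldots,z\}$ has a sum $W_i$ with $2t_{i-1}<W_i<2t_i-2t_{i-1}$. Telescoping gives
\begin{equation*}
W_1+\cdots+W_{i-1}\leq2t_{i-1}<W_i .
\end{equation*}
As the weights are non--negative, $J_i$ is not contained in $J_1\cup\cdots\cup J_{i-1}$. The union of all $J_i$ would then have at least $z+1$ elements, which is impossible.
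\end{proof}

\begin{theorem}\label{thm:fixed}
For every $z\geq1$, system (\ref{eq:system}) has exactly one solution. Its value $\rho=\rho_z$ satisfies
\begin{equation}\label{eq:rho}
\frac{3/4}{2^{z+1}-1}\leq1-\rho_z\leq\frac1{2^{z+1}-1}.
\end{equation}
For every code of minimum distance $d$, strategy (\ref{eq:rule}) succeeds whenever $N<\rho_zd$, and hence has $E\geq\rho_zd$. Conversely, every fixed $z$--trial erasing strategy has
\begin{equation*}
E\leq\rho_zd+4(z+1).
\end{equation*}
\end{theorem}
\begin{proof}
{\em The system.} Any solution has $\rho=(1-T_1)^2\in(0,1)$. For $\rho\in[0,1]$, start from $T_{z+1}=1$ and put $T_{k-1}=f(T_k)$, where $f(t):=(\rho-(1-t)^2)/4$. On $t\leq1$ the function $f$ is at most $1/4$ and increases strictly in $t$ and in $\rho$. Hence $T_0<\cdots<T_{z+1}$, and $T_0$ is continuous and strictly increasing in $\rho$. For $\rho=0$ we have $T_0<T_z=0$. For $\rho=1$ the function $f$ maps $(0,1]$ into itself, so $T_0>0$. Exactly one $\rho$ therefore gives $T_0=0$.

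With $\delta:=1-\rho$, the equations read $2T_k=4T_{k-1}+\delta+T_k^2$. Iterating this and using $4T_z=1-\delta$ yields
\begin{equation*}
(2^{z+1}-1)\,\delta=1-2\sum_{k=1}^z2^{z-k}T_k^2 .
\end{equation*}
From $T_k\geq2T_{k-1}$ and $T_z\leq1/4$ we get $T_k\leq2^{k-z-2}$. The sum is thus at most $1/8$, which proves (\ref{eq:rho}).

{\em The strategy.} The function $g(w):=4-2w-4\sqrt{\rho-w}$ is positive and increasing on $[0,\rho]$, because $\rho<1$. Let $m\geq1$ and let $k$ be the least index with $b_k(m)=1$. Digits $1,\ldots,k-1$ of $m-1$ are ones, so $w_{m-1}\geq4T_{k-1}$. By (\ref{eq:system}),
\begin{equation*}
w_m-w_{m-1}=4T_k-8T_{k-1}=g(4T_{k-1})\leq g(w_{m-1}).
\end{equation*}
This difference is positive, so the $w_m$ and the $U_m$ increase strictly. Moreover,
\begin{equation*}
(1+U_m)^2=\rho+w_{m-1}+g(w_{m-1})\geq\rho+w_m ,
\end{equation*}
and $(1+U_0)^2\geq\rho+w_0$ is clear. This gives the second inequality of (\ref{eq:cert}) on $[U_m,U_{m+1})$. The first one follows from $r<U_{m+1}=1-\sqrt{\rho-w_m}$ if $m<2^z-1$, and from $w_m=\rho$ if $m=2^z-1$. Now (\ref{eq:average}) and Lemma~\ref{lem:exp}(a) apply.

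{\em The converse.} Take any fixed strategy, any $\sigma$, and $\eta\in(0,1)$. For $i=1,\ldots,z+1$, the map $(\phi_1,\ldots,\phi_z)$ has a constant value $\vec c_i\in\{0,1\}^z$ on some set $I_i\subseteq(T_i,T_i+\eta)$ of measure at least $2^{-z}\eta$. Over probability vectors $(p_{i,s})$ with $s=\pm1$, we minimize
\begin{equation*}
\sum_{i,s}p_{i,s}(1-sT_i)^2\quad\text{subject to}\quad\sum_{i,s}p_{i,s}\,s\,\vec c_i\leq\vec0 .
\end{equation*}
The uniform vector is feasible. By linear programming duality the minimum equals
\begin{equation*}
\max_{\vec\mu\geq\vec0}\ \min_i\ \bigl\{1+T_i^2-|2T_i-\langle\vec\mu,\vec c_i\rangle|\bigr\}.
\end{equation*}
By Lemma~\ref{lem:gap} with $t_i=2T_i$, for every $\vec\mu$ one of these terms is at most $1+T_i^2-2T_i+4T_{i-1}=\rho_z$. So the minimum is at most $\rho_z$. Choose a basic optimal solution. It has at most $z+1$ non--zero entries.

Let $M:=\max\{d-z-1,0\}$, $n_{i,+}:=\lfloor Mp_{i,+}\rfloor$ and $n_{i,-}:=\lceil Mp_{i,-}\rceil$. These counts sum to at most $d$. Among the first $d$ positions, let $n_{i,s}$ have $u_j\in sI_i$, and let the rest have $u_j\in(-\eta,0)$. For $j>d$ let $u_j\in(1,1+\eta)$. We rounded the correct symbols down and the wrong ones up, so (\ref{eq:fail}) holds in every trial. Since $|(1-sT_i)^2-1|\leq3$,
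\begin{align*}
N&\leq d+\sum_{i,s}n_{i,s}\bigl((1-sT_i)^2-1\bigr)+5n\eta\\
&\leq d-M(1-\rho_z)+3(z+1)+5n\eta\\
&\leq\rho_zd+4(z+1)+5n\eta .
\end{align*}
These vectors $\vec u$ have volume at least $(2^{-z}\eta)^n$. Apply Lemma~\ref{lem:exp}(b) and let $\eta\to0$.
\end{proof}

For $z=1$ we recover the limiting threshold $3-2\sqrt2$ of \cite{ssz}. For $z=2$ the thresholds are about $0.066$, $0.218$ and $0.488$. One trial erases the reliabilities in $[0,0.218)$. The other erases those in $[0,0.066)\cup[0.218,0.488)$, so it keeps some symbols that are less reliable than symbols it erases.

To compare with \cite{ssz}, let $\kappa_z$ be the maximum over $0\leq S_1\leq\cdots\leq S_z\leq S_{z+1}=1$ of the smallest of the numbers
\begin{equation}\label{eq:conv}
(1-S_1)^2,\quad\frac{(1+S_i)^2+(1-S_{i+1})^2}2,\quad 1\leq i\leq z .
\end{equation}
The high--SNR limit of the system in \cite[Theorem~2]{ssz} says that these numbers are equal.

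\begin{proposition}\label{prop:conv}
Every conventional $z$--trial strategy has $E\leq\kappa_zd+2$. Furthermore $1-\kappa_z\geq1/(4z^2+1)$, and $\kappa_z<\rho_z$ for all $z\geq2$.
\end{proposition}
\begin{proof}
Let the thresholds be $S_1,\ldots,S_z$. As in \cite{ssz}, all trials fail if $d$ of the $u_j$ lie just below $S_1$. They also fail if $\lceil d/2\rceil$ lie just below $-S_i$ and $\lfloor d/2\rfloor$ lie just below $S_{i+1}$. With the other $u_j$ near $1$, Lemma~\ref{lem:exp}(b) gives the first claim.

Let $h:=1/(4z^2+1)$, and let $i\leq z+1$ be the first index with $S_i\geq(2i-1)h$. If $i=1$, then $(1-S_1)^2\leq1-h$. Otherwise $S_{i-1}<(2i-3)h$, and the term of (\ref{eq:conv}) with $S_{i-1}$ and $S_i$ is at most $1-2h+(4z^2+1)h^2=1-h$.

Finally, suppose that all numbers (\ref{eq:conv}) are at least $\rho_z$. Then $S_1\leq T_1$. If $S_i\leq T_i$, then by (\ref{eq:system})
\begin{equation*}
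(1-S_{i+1})^2\geq2\rho_z-(1+T_i)^2=(1-T_{i+1})^2+4T_{i-1},
\end{equation*}
so $S_{i+1}\leq T_{i+1}$. At $i=z$ the display gives $0\geq4T_{z-1}$, which is false for $z\geq2$.
\end{proof}

For large $d$, an exponent $\rho d$ means a gain of $10\log_{10}(2\rho)$~dB over errors--only decoding, and ML decoding gains $3.01$~dB. Table~\ref{tab:gain} shows the first values.

\begin{table}[htbp]
\centering
\caption{Best exponents per unit distance and gains for large $d$.}
\label{tab:gain}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{conventional \cite{ssz}} & \multicolumn{2}{c}{Theorem~\ref{thm:fixed}}\\
$z$ & $\kappa_z$ & gain (dB) & $\rho_z$ & gain (dB)\\ \hline
1 & 0.686 & 1.38 & 0.686 & 1.38\\
2 & 0.838 & 2.24 & 0.873 & 2.42\\
3 & 0.899 & 2.55 & 0.943 & 2.76\\
4 & 0.931 & 2.70 & 0.973 & 2.89\\
5 & 0.950 & 2.79 & 0.987 & 2.95
\end{tabular}
\end{table}

\section{The General Adaptive Erasing Case}\label{sec:adaptive}

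Now the masks may depend on the whole vector $\vec r$. By (\ref{eq:rho}), about $\log_2d$ fixed trials bring the exponent within $1$ of $d$. The last unit can be recovered by parity. If a trial has $\tau\equiv d+1\pmod 2$ erasures, it can fail only with $2\epsilon+\tau\geq d+1$. We show that one such trial can always be given enough weight in the average.

For reliability weights $\vec\alpha\in[0,1]^n$, {\em Forney's criterion} \cite{forney} is the inequality $D(\vec s,\vec\alpha)<d$.

\begin{theorem}\label{thm:adaptive}
Let $z=\lceil\log_2(d+1)\rceil$. From any $\vec\alpha\in[0,1]^n$ one can compute $z$ masks, in $O(nz)$ arithmetic operations, such that at least one trial succeeds for every $\vec s$ with $D(\vec s,\vec\alpha)<d$. With $\alpha_j=\min\{2r_j,1\}$, this erasing strategy succeeds whenever $N<d$, and hence has $E\geq d$.
\end{theorem}
\begin{proof}
Round $\vec\alpha$ to a nearest $\vec a\in\{0,1\}^n$. Let $l$ maximize $|\alpha_l-a_l|$ and put $\theta:=2|\alpha_l-a_l|\in[0,1]$. Define $\vec\beta:=\vec a+(\vec\alpha-\vec a)/\theta$, or $\vec\beta:=(\frac12,\ldots,\frac12)$ if $\theta=0$. Then every $\beta_j$ lies between $a_j$ and $\frac12$, and $\beta_l=\frac12$.

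Let $\vec v_z$ agree with $\vec a$ outside position $l$, and choose $v_{z,l}$ so that the number of zeros of $\vec v_z$ has the parity of $d+1$. Every $\beta_j$ lies between $v_{z,j}$ and $\frac12$. Hence $\vec\gamma:=2\vec\beta-\vec v_z$ belongs to $[0,1]^n$, and
\begin{equation}\label{eq:split}
\vec\alpha=(1-\theta)\,\vec a+\tfrac\theta2\,\vec v_z+\tfrac\theta2\,\vec\gamma .
\end{equation}
Round $(2^z-1)\gamma_j$ to a nearest element of $\{0,2,\ldots,2^z-2\}$, and write this element as $\sum_{k=1}^{z-1}2^kv_{k,j}$ with $v_{k,j}\in\{0,1\}$. This defines the other $z-1$ masks. For some $\vec e\in[-1,1]^n$ we get the convex combination
\begin{equation}\label{eq:digits}
\vec\gamma=\frac1{2^z-1}\Bigl(\vec e+\sum_{k=1}^{z-1}2^k\vec v_k\Bigr).
\end{equation}

Suppose that all $z$ trials fail. Since $D(\vec s,\vec e)\geq0$ and $2^z-1\geq d$, equation (\ref{eq:digits}) gives
\begin{equation*}
D(\vec s,\vec\gamma)\geq d-\frac d{2^z-1}\geq d-1 .
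\end{equation*}
By parity $D(\vec s,\vec v_z)\geq d+1$. As $\vec a$ and $\vec v_z$ differ in at most one position, $D(\vec s,\vec a)\geq d$. Now (\ref{eq:split}) yields $D(\vec s,\vec\alpha)\geq d$, which proves the first statement.

For $\alpha=\min\{2r,1\}$ we have $1-\alpha\leq(1-r)^2$ and $1+\alpha\leq(1+r)^2$. So $D(\vec s,\vec\alpha)\leq N$, and Lemma~\ref{lem:exp}(a) completes the proof.
\end{proof}

For $d=255$, the theorem needs $8$ trials where Kovalev's method needs about $64$. Its first statement uses neither the channel nor the code alphabet. It therefore also applies to non--binary outer codes of concatenated codes, with $s_j$ indicating whether symbol $j$ is correct.

For binary codes, a trial can be replaced by two errors--only trials, with the erasures filled by zeros and by ones. One of the two words has at most $\epsilon+\tau/2$ errors. Thus $2\lceil\log_2(d+1)\rceil$ errors--only trials attain the ML exponent. Unlike the $O(d^{1/2+\varepsilon})$ trials of \cite{tang}, they use the values of the reliabilities and not only their order.

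For the converse we need error patterns that defeat arbitrary masks. The following rounding argument is that of Beck and Fiala \cite{bf}, with row--dependent bounds as in \cite{bs}. We carry a linear objective along.

\begin{lemma}\label{lem:round}
Let $J$ be a finite set of integers and let $\vec v_1,\ldots,\vec v_z\in\{-1,0,1\}^J$. Partition $J$ into classes according to the column $(v_{1,j},\ldots,v_{z,j})$, and let $m_1,\ldots,m_q$ be the sizes of the classes. Then some $\vec s\in\{-1,+1\}^J$ satisfies
\begin{equation*}
\sum_{j\in J}js_j\geq\sum_{i=1}^q\frac{m_i^2-1}4,\qquad\sum_{j\in J}s_jv_{k,j}\leq2k-1
\end{equation*}
for all $k=1,\ldots,z$.
\end{lemma}
\begin{proof}
In a class of size $m$, put $s_j=+1$ on the $\lfloor m/2\rfloor$ largest elements and $s_j=-1$ on the $\lfloor m/2\rfloor$ smallest. If $m$ is odd, put $s_j=0$ on the middle one. Then $\langle\vec s,\vec v_k\rangle=0$ for all $k$, and the class contributes at least $\lfloor m/2\rfloor\lceil m/2\rceil\geq(m^2-1)/4$ to $\sum_jjs_j$.

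Suppose that $f\geq1$ entries of $\vec s$ lie in $(-1,1)$. Some non--zero vector supported on these entries is orthogonal to all $\vec v_k$ with $k<f$. Move $\vec s$ along it, in a direction that does not decrease $\sum_jjs_j$, until one more entry reaches $\pm1$. Repeat until $f=0$.

The sum $\langle\vec s,\vec v_k\rangle$ stays zero during all steps with $f>k$. Afterwards at most $k$ entries change, each by less than $2$ in total. Its final value is therefore an integer smaller than $2k$.
\end{proof}

\begin{theorem}\label{thm:converse}
For every code of minimum distance $d$, every $z$--trial erasing strategy satisfies
\begin{itemize}
\item[(a)] $E<d$ if $d\geq2^{z+6}$, and
\item[(b)] $E\leq d-2^{-z}d/544+z$.
\end{itemize}
Hence the least $z$ for which some erasing strategy has $E\geq d$ obeys
\begin{equation*}
\lceil\log_2(d+1)\rceil-6\leq z\leq\lceil\log_2(d+1)\rceil .
\end{equation*}
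\end{theorem}
\begin{proof}
In both parts we use Lemma~\ref{lem:exp}(c) with $r^*_j=1$ and $s_j=+1$ for $j>d$. Sums over $j$ run from $1$ to $d$.

(a) Put $r^*_j:=j/d^3$ for $j\leq d$. For arbitrary masks we shall find signs that satisfy (\ref{eq:fail}) in every trial and have $\sum_jjs_j>0$. This sum is then at least $1$, so
\begin{equation*}
N(\vec s,\vec r^*)\leq d-2d^{-3}+d^{-6}\sum_jj^2\leq d-d^{-3},
\end{equation*}
as required.

Let $V_k$ be the set of positions $j\leq d$ that trial $k$ does not erase. Let $t_k$ be its $2z$-th smallest element, or $t_k:=d$ if $|V_k|<2z$. Number the trials so that $t_1\geq\cdots\geq t_z$, and put $t_0:=d$. Let $B_k$ consist of the $2k-1$ smallest elements of $V_k$, or of all of them if there are fewer. No element of $B_k$ exceeds $t_k$.

Put $s_j=-1$ on $B:=B_1\cup\cdots\cup B_z$, and choose the signs on $J:=\{1,\ldots,d\}\setminus B$ by Lemma~\ref{lem:round}. For each $k$, either $V_k\subseteq B$, or $B$ contributes at most $-(2k-1)$ to $\sum_js_jv_{k,j}$. In both cases (\ref{eq:fail}) holds. Define $K\geq0$ by $\sum_im_i^2=2^zK^2$, where the $m_i$ are the class sizes in $J$. There are at most $2^z$ classes, so
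\begin{equation}\label{eq:objective}
\sum_jjs_j\geq2^z\,\frac{K^2-1}4-\sum_{k=1}^z(2k-1)t_k .
\end{equation}

To bound $t_k$ for $0\leq k\leq z$, remove the sets $V_1,\ldots,V_k$ and $B_{k+1},\ldots,B_z$ from $\{1,\ldots,t_k\}$. Each set removes at most $2z$ elements, because $t_i\geq t_k$ for $i\leq k$. The remaining positions lie in $J$ and are erased in trials $1,\ldots,k$. They thus belong to at most $2^{z-k}$ classes, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tk}
t_k-2z^2\leq\sqrt{2^{z-k}\cdot2^zK^2}=2^{z-k/2}K .
\end{equation}
For $k=0$, together with $d\geq64\cdot2^z$ and $2z^2\leq3\cdot2^z$, this shows $K\geq61$. Next we use $2z^4\leq41\cdot2^z$ and
\begin{equation*}
\sum_{k\geq1}(2k-1)2^{-k/2}=7+5\sqrt2<14.1 .
\end{equation*}
Inserting (\ref{eq:tk}) into (\ref{eq:objective}) then yields
\begin{equation*}
\sum_jjs_j\geq2^z\Bigl(\frac{K^2-1}4-14.1K-41\Bigr),
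\end{equation*}
which is positive for $K\geq61$.

(b) Let $c:=\sum_{i\geq1}2^{-i/2}=1+\sqrt2$ and $a:=2^{-z}/(16c^3)$. We now put $t_0:=0$ and, for $i=1,\ldots,z+1$,
\begin{gather*}
\Delta_i:=2^{-i/2}+2^{(i-z-2)/2},\quad t_i:=a2^i(\Delta_1+\cdots+\Delta_i),\\
g_i:=t_i-2t_{i-1}=a2^i\Delta_i .
\end{gather*}
Since $\sum_i\Delta_i\leq2c$, we have $g_i\leq t_i\leq2ca2^i<1/20$. Bounding $\Delta_i$ from below by its first and by its second term, respectively, gives
\begin{equation*}
\sum_i\frac1{g_i}\leq\frac ca,\qquad\sum_i\frac{t_i^2}{g_i}\leq16c^3a2^z=1 .
\end{equation*}
Let $G:=ad/c$. As $16c^4<544$, we have $G\geq2^{-z}d/544$. The numbers $\lfloor G/g_i\rfloor$ sum to at most $d$. Among the first $d$ positions, let $\lfloor G/g_i\rfloor$ have $r^*_j=t_i$, and let the rest have $r^*_j=0$. Then $\sum_j(r^*_j)^2\leq G$.

For given masks, maximize $\sum_js_jr^*_j$ over all $\vec s\in[-1,1]^d$ that satisfy (\ref{eq:fail}) in every trial. By duality and Lemma~\ref{lem:gap}, the maximum is
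\begin{equation*}
\min_{\vec\mu\geq\vec0}\sum_j\Bigl|r^*_j-\sum_k\mu_kv_{k,j}\Bigr|\geq\min_i\Bigl\lfloor\frac G{g_i}\Bigr\rfloor g_i\geq G-\frac1{20}.
\end{equation*}
An optimal vertex has at most $z$ entries in $(-1,1)$. Replacing them by $-1$ preserves (\ref{eq:fail}) and lowers the objective by at most $z/10$. For the resulting signs,
\begin{equation*}
N(\vec s,\vec r^*)\leq d-2\Bigl(G-\frac{2z+1}{20}\Bigr)+G\leq d-G+z .
\end{equation*}
This proves (b). The last statement follows from (a) and Theorem~\ref{thm:adaptive}.
\end{proof}

Part (b) and Theorem~\ref{thm:fixed} show that, for fixed $z$ and $d\to\infty$, adaptivity reduces the relative loss by at most an absolute constant factor.

\section{The Nested and the Inverting Case}\label{sec:invert}

We finally vary the class of strategies. An erasing strategy is {\em nested} if its erased sets form a chain for every $\vec r$. An {\em inverting} strategy may also use the mask entry $-1$, which complements the hard decision as in Chase decoding. Its masks still depend only on $\vec r$. The identity $D=2\epsilon+\tau$, Lemma~\ref{lem:exp} and the step from (\ref{eq:cert}) to (\ref{eq:average}) remain valid.

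\begin{theorem}\label{thm:invert}
(a) Let $n\geq d+2z-1$. Put $Q=z+1$ for nested and $Q=3^z$ for inverting strategies. Then every such $z$--trial strategy has
\begin{equation*}
E\leq d-\frac d{16Q^2}+2z .
\end{equation*}
(b) For $z=3m$ and every code, some fixed inverting strategy has $E\geq(1-270\cdot49^{-m})\,d$.
\end{theorem}
\begin{proof}
(a) In both cases the masks have at most $Q$ different columns. Let $M:=d+2z-1$ and $G:=\max\{0,(M^2/Q-Q)/4\}$. Lemma~\ref{lem:round} with $J=\{1,\ldots,M\}$ and the Cauchy--Schwarz inequality give signs with $\sum_{j\leq M}js_j\geq G$ and $D(\vec s,\vec v_k)\geq M-(2z-1)=d$ for all $k$. Put $r^*_j:=jG/M^3$ for $j\leq M$, and $r^*_j=s_j=1$ otherwise. Then $N(\vec s,\vec r^*)\leq M-G^2/M^3$. Moreover
\begin{equation*}
\frac{G^2}{M^3}\geq\frac M{16Q^2}-1 .
\end{equation*}
For $M\geq Q$ this follows by expanding the square, and for $M<Q$ the right side is negative. Lemma~\ref{lem:exp}(c) gives the claim.

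(b) The claim is trivial for $m=1$, so let $m\geq2$. Put $h:=7^{-m}$ and $\rho:=1-270h^2>0.88$. For $i=1,\ldots,m$ take a triple of weights
\begin{equation*}
7^{-i},\qquad(1+h)7^{-i},\qquad(1+3h)7^{-i}.
\end{equation*}
All $3m$ weights sum to $W=(3+4h)(1-h)/6\in[0.5,0.51]$. Let $e\in\{-3,\ldots,3\}$. With coefficients in $\{-1,0,1\}$, triple $i$ can represent $e7^{-i}$ with error at most $4h7^{-i}$. By taking a difference of two weights, or no weight, it can also represent $e7^{-m-i}$ exactly.

Expand $t\in[0,\frac12]$ as $\sum_{i\geq1}e_i7^{-i}$ with $e_i\in\{-3,\ldots,3\}$. Let $p\leq m$ be maximal with $e_1=\cdots=e_p=0$. Use the triples $i>p$ for the digits $e_i$, and the triples $i\leq p$ for the digits $e_{m+i}$. The total error is at most $(\frac23+\frac12)h7^{-p}$. If $p<m$ then $7^{-p}\leq14t$, and otherwise $7^{-p}=h$. So the error is at most $\frac{49}3ht+\frac76h^2$.

Multiply all weights by $\rho/W\leq2$, so that they sum to $\rho$. For $r\leq0.42$, let the $\phi_k(r)$ be the coefficients just found for $t=2rW/\rho\leq\frac12$. Then
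\begin{equation*}
|w(r)-2r|\leq\tfrac{98}3hr+\tfrac73h^2\leq r^2+270h^2=r^2+1-\rho ,
\end{equation*}
which is equivalent to (\ref{eq:cert}). For $r>0.42$ let all $\phi_k(r)=1$. Then $w(r)=\rho$, and (\ref{eq:cert}) holds because $(1+r)^2>2$. Now (\ref{eq:average}) applies.
\end{proof}

Under the length condition of (a), nested erasures keep a relative loss of at least order $z^{-2}$ for large $d$, even if they are adaptive. Under the same condition, an inverting strategy with $E\geq d$ needs $32z\,9^z\geq d$. So inversions do not change the logarithmic order of the number of trials.

\section{Conclusions and Outlook}\label{sec:concl}

We optimized multi--trial BMD decoding on the AWGN channel over erasing rules that depend only on the reliabilities. Among fixed rules, system (\ref{eq:system}) gives the best high--SNR exponent up to a term independent of $d$. Its relative loss falls exponentially in the number of trials, whereas that of conventional thresholds cannot fall faster than quadratically for large $d$. Among adaptive rules, $\lceil\log_2(d+1)\rceil$ trials attain the ML exponent, and this number is optimal to within six.

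The exact number within this range remains open. For inverting strategies, Theorem~\ref{thm:invert} only places the best relative loss between the orders $9^{-z}$ and $49^{-z/3}$. Our converses do not cover strategies that use the hard decisions or the results of earlier trials, and we make no optimality claim at moderate SNR.

\begin{thebibliography}{99}

\bibitem{forney}
G.~D. Forney, ``Generalized minimum distance decoding,'' {\em IEEE Trans. Inform. Theory}, vol.~IT-12, pp.~125--131, 1966.

\bibitem{bz}
E.~L. Blokh and V.~V. Zyablov, {\em Linear Concatenated Codes}. Nauka, 1982. In Russian.

\bibitem{kovalev}
S.~I. Kovalev, ``Two classes of minimum generalized distance decoding algorithms,'' {\em Probl. Inform. Transm.}, vol.~22, no.~3, pp.~186--192, 1986.

\bibitem{weber}
J.~H. Weber and K.~A.~S. Abdel-Ghaffar, ``Reduced GMD decoding,'' {\em IEEE Trans. Inform. Theory}, vol.~49, pp.~1013--1027, 2003.

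\bibitem{scsb}
V.~R. Sidorenko, A.~Chaaban, C.~Senger, and M.~Bossert, ``On extended Forney--Kovalev GMD decoding,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, 2009.

\bibitem{tang}
Y.~Tang and X.~Huang, ``A note on limited-trial Chase-like algorithms achieving bounded-distance decoding,'' {\em IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{ssz}
C.~Senger, V.~R. Sidorenko, and V.~V. Zyablov, ``On generalized minimum distance decoding thresholds for the AWGN channel,'' arXiv:0903.3204, 2009.

\bibitem{ssbz1}
C.~Senger, V.~R. Sidorenko, M.~Bossert, and V.~V. Zyablov, ``Optimal thresholds for GMD decoding with $(\ell+1)/\ell$-extended bounded distance decoders,'' arXiv:1001.1106, 2010.

\bibitem{ssbz2}
C.~Senger, V.~R. Sidorenko, M.~Bossert, and V.~V. Zyablov, ``Optimal threshold-based multi-trial error/erasure decoding with the Guruswami--Sudan algorithm,'' arXiv:1104.3419, 2011.

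\bibitem{adaptive}
C.~Senger, V.~R. Sidorenko, S.~Schober, M.~Bossert, and V.~V. Zyablov, ``Adaptive single-trial error/erasure decoding for binary codes,'' arXiv:1004.3372, 2010.

\bibitem{weldon}
E.~J. Weldon, ``Decoding binary block codes on $Q$-ary output channels,'' {\em IEEE Trans. Inform. Theory}, vol.~IT-17, pp.~713--718, 1971.

\bibitem{reddy}
S.~M. Reddy, ``Further results on decoders for $Q$-ary output channels,'' {\em IEEE Trans. Inform. Theory}, vol.~IT-20, 1974.

\bibitem{npn}
P.~S. Nguyen, H.~D. Pfister, and K.~R. Narayanan, ``A rate-distortion perspective on multiple decoding attempts for Reed--Solomon codes,'' arXiv:0908.2828, 2009.

\bibitem{bf}
J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' {\em Discrete Appl. Math.}, vol.~3, pp.~1--8, 1981.

\bibitem{bs}
J.~Beck and J.~Spencer, ``Balancing matrices with line shifts,'' {\em Combinatorica}, vol.~3, 1983.

\end{thebibliography}

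\end{document}
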